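# Logistic structural mean models for instrumented difference-in-differences: how rare must the outcome be?

Claude

*Autonomous unpublished manuscript*

## Abstract

For binary outcomes, instrumented difference-in-differences relies on multiplicative structural mean models, which approximate logistic models when the outcome is rare. Vo et al. (2022) asked for a residual for the logistic link itself. We construct one, allowing a time-varying unmeasured confounder and unrestricted feedback from outcomes to exposures. The confounder's contribution to the odds is bounded and has an autoregressive conditional mean with coefficient $\rho$. Its distribution is otherwise unspecified. Subjects who have an event are followed until their first event-free visit.

Let $r$ be the geometric rate at which such episodes continue. There are two sharp thresholds. If $r<\rho^2$, a relevant instrument gives a $\sqrt n$-consistent estimator of the conditional odds ratio. If $\rho^2<r<\rho$, the optimal rate is $n^{-(1-\log\rho/\log r)}$. If $r>\rho$ and the confounder has a conditional density bounded below, the odds ratio is not identified, however strong the instrument and however long the follow-up. Under the same density condition and $\rho<1$, every other analytic link onto $(0,1)$ fails at every prevalence, apart from countably many values of the effect.

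## 1 Introduction

Unmeasured confounders that change over time can invalidate a difference-in-differences analysis. Instrumented difference-in-differences addresses this with a baseline variable $Z$ that predicts the exposure trend and may be related to the level of the confounders, but not to their trend (Ye et al., 2023). Vo et al. (2022) extended the design to count and rare binary outcomes through the residual

$$Y_1e^{-\beta(X)D_1}-Y_0e^{-\beta(X)D_0+m(X)},\tag{1}$$

which has mean zero given $Z$ and the covariates $X$. Le et al. (2026) carried the design over to case-control sampling. Vo et al. regard (1) as an approximation to a logistic model for risks up to about 10%, and they leave open the construction of an exact residual.

Existing methods do not supply one. Logistic structural mean models for ordinary instruments concern the odds ratio among the exposed and need an auxiliary outcome model (Vansteelandt and Goetghebeur, 2003; Robins and Rotnitzky, 2004). Moment conditions for panel logit models take the confounder to be constant in time (Kitazawa, 2022). Even then, feedback from outcomes to exposures prevents point identification from any fixed number of visits (Bonhomme et al., 2023, 2025). With time-varying confounders, one can obtain bounds (Chesher et al., 2024), or identification under Markov and operator invertibility conditions (Hu and Shum, 2012).

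This paper makes three contributions.

First, we give an exact logistic residual. It is a sum over a subject's episode of consecutive events, and it reduces to (1) to first order in the risk. Apart from boundedness, it restricts only the conditional mean of the confounder.

Second, we determine how rare the outcome must be. The answer depends on the persistence $\rho$ of the confounder. Risks below $\rho$ suffice for identification, and risks below $\rho^2$ suffice for $\sqrt n$ inference. Neither threshold can be improved, and between them our estimator has the optimal rate.

Third, we show that these results are specific to the logit. They fail for the probit and complementary log-log links, even with infinite follow-up.

The residual combines two classical ideas: inverse sampling (Haldane, 1945) and an empirical Bayes identity in the style of Robbins (1956). The threshold $\rho^2$ has the same form as the critical loss probability for Kalman filtering with intermittent observations (Sinopoli et al., 2004). All proofs are in the Supplementary Materials.

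## 2 Logistic structural mean models for instrumented difference-in-differences

Consider independent and identically distributed subjects with covariates $X$ and a binary instrument $Z$. At visit $t=0,1,\dots$ a subject has an unmeasured confounder $U_t$, an exposure $D_t$ and a binary outcome $Y_t$. Let $\mathcal F_t$ contain all variables, measured or not, up to and including $Y_t$, with $\mathcal F_{-1}=\sigma(X,Z)$. Let $\mathcal G_t$ contain all variables that precede $Y_t$, including $U_t$ and $D_t$. Write $Y_t^d$ for the outcome when $D_t$ is set to $d$, and put $a_t=e^{U_t}$.

**Assumption 1 (Logistic model).** $Y_t=Y_t^{D_t}$ and

$$P(Y_t^d=1\mid\mathcal G_t)=\operatorname{expit}\{x_t(d)+U_t\},$$

where $x_t(d)$ is a function of $d$ and the observed past. The variables $a_t$ and $x_t=x_t(D_t)$ are uniformly bounded.

We call $\operatorname{expit}(x_t+U_t)$ the *risk*. The leading case is

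$$x_t(d)=\beta(X)d+m(X)1(t\ge1),\tag{2}$$

where $e^{\beta(X)}$ is the causal odds ratio given the confounder. In general, $x_t$ may also contain lagged exposures, lagged outcomes and other time trends.

**Assumption 2 (Instrument and persistence).** With $\mu=E(a_0\mid X,Z)$, there is $\rho\in[0,1]$ such that

$$E(a_t\mid\mathcal F_{t-1})=\mu+\rho(a_{t-1}-\mu),\qquad t\ge1.\tag{3}$$

A *structure* is a joint law of the measured and unmeasured variables that satisfies both assumptions. The exposure may depend in any way on the current confounder and the past. The level $\mu$ may depend in any way on $Z$. The variance and shape of the confounder's innovations may depend on $Z$ and on the whole history.

Assumption 2 implies $E(a_t\mid X,Z)=\mu$ for every $t$. This is the multiplicative model of Vo et al., with individual odds in place of risks. That marginal restriction alone says nothing about $\beta$. For any candidate $\beta$, one can give $a_t$ a two-point law, conditional on the observed past and $D_t$, that reproduces the observed event probability and has any sufficiently large mean. Some further restriction such as (3) is therefore needed.

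### 2.1 Identification

Let $L_t=\min\{k\ge0:Y_{t+k}=0\}$ be the length of the *episode* of consecutive events starting at visit $t$. For $\rho>0$, define

$$A_t=\sum_{k=0}^{L_t-1}\rho^{-k}e^{-x_{t+k}},\qquad B_t=\rho^{-L_t}.$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold with $\rho>0$, and that*

$$\sum_{k\ge0}\rho^{-k}P(L_t\ge k)<\infty.\tag{4}$$

*Then*

$$E(A_t-\mu B_t\mid\mathcal G_t)=a_t-\mu.\tag{5}$$

*In particular, $E(A_t-\mu B_t\mid X,Z)=0$.*

Given $\rho$, condition (4) concerns only observed data. It holds if all risks are at most some $\bar p<\rho$.

**Corollary 1 (Logistic residual).** *Suppose that (2) and the conditions of Theorem 1 for $t=1$ hold. Put $b=E(B_0\mid X,Z)/E(B_1\mid X,Z)$. Then*

$$\epsilon=\Big(b-\frac{Y_0}{\rho}\Big)\sum_{k=0}^{L_1-1}\rho^{-k}e^{-\beta(X)D_{1+k}}-Y_0e^{-\beta(X)D_0+m(X)}$$

*satisfies $E(\epsilon\mid X,Z)=0$.*

When $\rho=1$, we have $b=1$ and condition (4) is automatic. The residual is then

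$$\epsilon=(1-Y_0)\big\{Y_1e^{-\beta(X)D_1}+Y_1Y_2e^{-\beta(X)D_2}+\cdots\big\}-Y_0e^{-\beta(X)D_0+m(X)}.$$

For any $\rho$, only subjects with $Y_1=1$ need visits beyond the first two. The expected number of extra visits per subject is at most $\bar p/(1-\bar p)$. The number of visits is not bounded, so there is no conflict with Bonhomme et al. (2023).

For the rest of Section 2 and in Section 3, let $X$ be empty, let $D_t$ be binary and assume (2). Put

$$W_d=\sum_{k<L_1}\rho^{-k}1(D_{1+k}=d),\qquad c_{zd}=E\{(b-Y_0/\rho)W_d\mid Z=z\},$$

and $y_{zd}=E\{Y_01(D_0=d)\mid Z=z\}$. Corollary 1 becomes

$$c_{z0}+c_{z1}e^{-\beta}=e^m(y_{z0}+y_{z1}e^{-\beta}),\qquad z=0,1.\tag{6}$$

As in the multiplicative model, eliminating $m$ leaves a quadratic equation, which may have two admissible roots. If nobody is exposed at baseline, the equation is linear and

$$e^{-\beta}=-\frac{c_{10}/y_{10}-c_{00}/y_{00}}{c_{11}/y_{10}-c_{01}/y_{00}},\tag{7}$$

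provided the denominator is nonzero. This proviso is the relevance condition for the instrument. It holds, for example, when $D_t=Z$ for $t\ge1$, because then $c_{01}=c_{10}=0$ and (6) gives $c_{11}>0$.

### 2.2 Estimation with known or unknown persistence

Let $\mu_z=E(a_0\mid Z=z)$ and $\theta=(\beta,m,\mu_0,\mu_1)$. Let $\psi(\theta)$ collect the four functions

$$1(Z=z)(A_t-\mu_zB_t),\qquad t,z\in\{0,1\}.$$

If $\rho$ is unknown, append it to $\theta$, and append to $\psi$ the function

$$S\{(A_1-\mu_ZB_1)-\rho(A_0-\mu_ZB_0)\}.$$

Here $S$ is any bounded, observed, $\mathcal G_0$-measurable variable, such as $D_0$ or a proxy for $U_0$. By (3) and (5), $E\psi(\theta)=0$ at the true value.

Let $\hat\theta$ minimize the norm of the sample mean of $\psi$ over a compact convex set $\Theta$ that contains the true value in its interior.

**Assumption 3 (Relevance).** For some $c>0$, $\|E\psi(\theta')\|\ge c\|\theta'-\theta\|$ for all $\theta'\in\Theta$.

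This is the usual requirement of a unique root with a nonsingular Jacobian $\Gamma=\partial E\psi/\partial\theta^{T}$. For known $\rho$, it holds whenever (7) applies: after the $\mu_z$ are eliminated, (6) is a nonsingular linear system in $(e^{-\beta},e^m)$.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $P(L_1\ge k)\le Cr^k$ for all $k$, where $r>0$ is below every value of $\rho$ allowed in the estimation. Put*

$$\gamma=1-\frac{\log\rho}{\log r}.$$

*With $n$ subjects, $\hat\theta-\theta=O_P(\delta_n)$ uniformly over structures sharing $\rho$ and the stated constants, where*

$$\delta_n=\begin{cases}n^{-1/2},&r<\rho^2,\\ (\log n/n)^{1/2},&r=\rho^2,\\ n^{-\gamma},&\rho^2<r<\rho.\end{cases}$$

*In the first case, $\sqrt n(\hat\theta-\theta)$ converges in distribution to $N\{0,\Gamma^{-1}\operatorname{var}(\psi)\Gamma^{-T}\}$.*

The estimator requires no truncation or tuning parameter. The next result shows that $\rho$ can typically be learned together with the effect.

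Write $a_t=s\tilde a_t$ with $\tilde a_t\le\bar a$, and vary the prevalence through $s$. Hold fixed $\beta$, $m$, $\rho>0$, the law of $(Z,S,\tilde a_0,D_0)$, and the conditional laws of $(\tilde a_t,D_t)$ given the past. Let $s^*$ be the value at which the risk bound implied by $\bar a$ reaches $\rho$. Let $E_0$ denote expectation at $s=0$.

**Proposition 1.** *Suppose that $E_0(\tilde a_1D_1-\tilde a_0D_0\mid Z)/E(\tilde a_0\mid Z)$ depends on $Z$, and that $E\{\operatorname{cov}(S,\tilde a_0\mid Z)\}\ne0$. Then, for all $s\in(0,s^*)$ outside a discrete set, Assumption 3 with unknown $\rho$ holds on a neighbourhood of $\theta$.*

The first condition says that $Z$ predicts the weighted exposure trend. The second says that $S$ is correlated with the confounder.

## 3 Limits of identification and estimation

### 3.1 Sharpness of the two thresholds

Call a structure *diffuse* if there are a compact nondegenerate interval $I\subset(0,\infty)$ and a constant $c>0$ such that, for all $t\ge0$, we have $a_t\in I$ and the law of $a_t$ given $(\mathcal F_{t-1},D_t)$ dominates $c$ times Lebesgue measure on $I$.

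Let $h=(Z,D_0,Y_0,\dots,D_{t-1},Y_{t-1})$ denote an observed history of positive probability. We say that *episodes have rate $r$* if, for some $C$,

$$C^{-1}r^k\le P(L_t\ge k\mid h)\le Cr^k\qquad\text{for all }t,h,k.\tag{8}$$

A *study* may recruit subjects and extend their follow-up by any adaptive or randomized rule. Its size is the total number of visits for which subjects are followed.

**Theorem 3.** *Let $P$ be a diffuse structure with effect $\beta$ and $0\le\rho<1$. The structures $P'$ below have the same $m,\rho,\mu_0,\mu_1$ as $P$, and also have $a_t\in I$.*

*(a) Suppose that episodes have rate $r>\rho$, or that $P(Y_t=1\mid h)\ge r>\rho$ for all $h$. The value of $r$ may differ between the two arms of $Z$. Then for every $\beta'$ near $\beta$, there is a structure $P'$ with effect $\beta'$ that gives the same law to the entire observed sequence $(Z,D_0,Y_0,D_1,Y_1,\dots)$.*

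*(b) Suppose that episodes have rate $r<\rho$. There is $c>0$ such that, for every $N\ge1$, some structure $P'$ with effect*

$$\beta'=\beta-cN^{-\min(\gamma,1/2)}$$

*has the following property. In any study of expected size at most $N$ under $P$, every estimator has error at least $|\beta'-\beta|/2$ with probability at least $1/4$ under $P$ or under $P'$.*

*If $P$ satisfies the conditions of Theorem 2 with known $\rho$, then so does $P'$ for large $N$, with constants that do not depend on $N$.*

The design of Section 2 has expected size $n(2+EL_1)$. Hence the rate in Theorem 2 is minimax optimal over estimators and follow-up designs, apart from the logarithmic factor at $r=\rho^2$. Section C.4 shows that (8) holds within each arm for regular Markov structures, and that every pair $(r,\rho)\in(0,1)^2$ occurs.

To illustrate, suppose $\rho=0.8$. Then $\sqrt n$ inference is available under any risk bound below 64%, and identification under any bound below 80%. Now suppose instead that $r=0.1$, the level of the usual rule of thumb. The optimal rate is about $n^{-0.30}$ when $\rho=0.2$, and point identification fails when $\rho<0.1$. Part (a) is a local statement, so the identified set may still be short.

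### 3.2 Other link functions

Replace expit in Assumption 1 by an analytic increasing bijection $F:\mathbb R\to(0,1)$. Impose Assumption 2 on $a_t=\varphi(U_t)$, where $\varphi$ is any analytic function on $\mathbb R$ with $\varphi'>0$. In the definition of a diffuse structure, $I$ now lies in the range of $\varphi$.

**Theorem 4.** *At least one of the following holds.*

*(i) $F(u)=\operatorname{expit}(c_0+c_1u)$ for constants $c_0,c_1$, and $\varphi(u)$ is a linear-fractional function of $e^{c_1u}$.*

*(ii) There is a countable set $\mathcal E\subset\mathbb R$ such that the conclusion of Theorem 3(a) holds for every diffuse structure with $\rho<1$ and $\beta,\beta+m\notin\mathcal E$, whatever its risks.*

*For the probit and complementary log-log links, (ii) holds and $\mathcal E$ has at most one point.*

The scale of Assumption 2 also matters. With the logit link and $\varphi(u)=u$, case (ii) applies. The identity and log links of Vo et al. fall outside the theorem, since their inverses do not map $\mathbb R$ onto $(0,1)$.

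## 4 Extension to subject-specific long-run means

Return to the logistic model, with covariates and a general index $x_t$. In Assumption 2, subjects with the same $(X,Z)$ revert to the same mean. We now let $\mu$ in (3) be a bounded, unobserved, $\mathcal G_0$-measurable variable, subject only to $E(a_0-\mu\mid X,Z)=0$. The confounder then has both a permanent and a mean-reverting component.

Define

$$R_t=A_{t+1}-\rho A_t,\qquad Q_t=B_{t+1}-\rho B_t=(1-Y_t)(B_{t+1}-\rho).$$

Divide follow-up into blocks starting at $t_0=0$ and $t_{j+1}=t_j+L_{t_j+1}+2$. For $\eta>0$, put

$$\hat\mu=\sum_{j\ge1}\eta R_{t_j}\prod_{1\le i<j}(1-\eta Q_{t_i}).$$

**Theorem 5.** *In this model, suppose that all risks are at most $\bar p<\rho<1$. For all sufficiently small $\eta$, the series converges in $L^1$ and*

$$E\{A_1-A_0-\hat\mu(B_1-B_0)\mid X,Z\}=0.$$

*This residual has finite variance if $\bar p<\rho^2$.*

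*Both conclusions remain true if the $j$th term of $\hat\mu$ is multiplied by $\zeta^{1-j}1(K\ge j)$, where $K$ is independent of the data, $P(K\ge j)=\zeta^{j-1}$, and $\zeta<1$ is close enough to one.*

The last statement uses randomized truncation (Rhee and Glynn, 2015) to keep the expected follow-up finite. The residual is still linear in the variables $e^{-x_t}$, so it again leads to equations of the form (6). Thus a permanent confounder leaves both thresholds unchanged.

## 5 Conclusion

An exact residual for logistic instrumented difference-in-differences exists once episodes are followed to their end. How rare the outcome must be is determined by the persistence of the unmeasured confounder, with thresholds $\rho$ for identification and $\rho^2$ for $\sqrt n$ estimation.

The results have several limits. The outcome must be one that is reassessed and can resolve, which excludes death. Assumption 2 is stronger than the marginal restriction used for the multiplicative model. The target is a conditional odds ratio, and for unknown $\rho$ we have verified Assumption 3 only locally. Unrestricted time effects at every visit, marginal effects and finite-sample performance remain to be studied.

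# Supplementary Materials

The constants $c,C>0$ may change from line to line. They never depend on the visit or the history.

## A Identification results

### A.1 Proof of Theorem 1

The risk at visit $v$ is $a_ve^{x_v}/(1+a_ve^{x_v})$, so

$$E\{Y_v(e^{-x_v}+a_v)\mid\mathcal G_v\}=a_v.\tag{9}$$

Define the $\mathcal G_{t+k}$-measurable variable

$$M_k=\sum_{j<k}\rho^{-j}1(L_t\ge j)\{Y_{t+j}e^{-x_{t+j}}-\mu(1-Y_{t+j})\}+\rho^{-k}1(L_t\ge k)(a_{t+k}-\mu).$$

With $v=t+k$,

$$M_{k+1}-M_k=\rho^{-k}1(L_t\ge k)\Big\{Y_ve^{-x_v}-\mu(1-Y_v)+Y_v\frac{a_{v+1}-\mu}{\rho}-(a_v-\mu)\Big\}.$$

By (3), the expression in braces has mean $Y_v(e^{-x_v}+a_v)-a_v$ given $\mathcal F_v$. By (9), it therefore has mean zero given $\mathcal G_v$. Hence $M_k$ is a martingale with $M_0=a_t-\mu$.

For $k>L_t$ we have $M_k=A_t-\mu B_t$. Also $|M_k|\le C\sum_{j\le L_t}\rho^{-j}$, which is integrable by (4). Dominated convergence gives (5). This argument uses only that $\mu$ is bounded and $\mathcal G_0$-measurable.

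The last claim follows because (3) gives $E(a_t-\mu\mid X,Z)=0$ by induction. ∎

### A.2 Proof of Corollary 1

Since $L_0\le L_1+1$, condition (4) also holds for $t=0$. Theorem 1 gives

$$E(A_0\mid X,Z)=\mu E(B_0\mid X,Z)=b\,E(A_1\mid X,Z).$$

As $A_0=Y_0(e^{-x_0}+A_1/\rho)$, we have $\epsilon=e^{m(X)}(bA_1-A_0)$, and the result follows. ∎

## B Estimation results

### B.1 Proof of Theorem 2

Write $L=L_1$. Let $\Psi_n$ and $\Psi$ be the sample and population means of $\psi$. Let $\rho_-\in(r,1]$ be the smallest allowed value of $\rho$.

On $\Theta$, the function $\psi$ and its first two derivatives are bounded by $C(1+L)^3\rho_-^{-L}$. This envelope is uniformly integrable over the structures considered. The law of large numbers on a finite net of $\Theta$ therefore gives, uniformly over structures,

$$e_n:=\sup_\Theta\|\partial\Psi_n-\partial\Psi\|=o_P(1).$$

By Assumption 3, the mean value inequality and the definition of $\hat\theta$,

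$$c\|\hat\theta-\theta\|\le\|\Psi(\hat\theta)\|\le2\|\Psi_n(\theta)\|+e_n\|\hat\theta-\theta\|.$$

It remains to bound $\Psi_n(\theta)$. At the true value, $\|\psi\|\le C\sum_{j\le L}\rho^{-j}$.

If $r<\rho^2$, then $\psi$ has bounded variance and $\Psi_n(\theta)=O_P(n^{-1/2})$. With probability tending to one, $\hat\theta$ is interior and $\partial\Psi_n(\hat\theta)$ is invertible, so the first-order condition gives $\Psi_n(\hat\theta)=0$. A Taylor expansion and the central limit theorem give the normal limit.

If $\rho^2\le r<\rho$, then $\rho<1$ and $\|\psi\|\le C\rho^{-L}$. Split $\psi$ according to whether $L\le k_n=\lceil\log n/\log(1/r)\rceil$. Since $E\psi=0$,

$$E\|\Psi_n(\theta)\|\le C\Big\{\frac1n\sum_{k\le k_n}(r/\rho^2)^k\Big\}^{1/2}+C(r/\rho)^{k_n}.$$

Now $r^{k_n}\asymp1/n$ and $r/\rho=r^\gamma$, so the right side is at most $C\delta_n$. ∎

### B.2 Proof of Proposition 1

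Write $\mu_z=s\tilde\mu_z$. Let $\Gamma(s)$ be the Jacobian of $s^{-1}E\psi$ with respect to $(\beta,m,\tilde\mu_0,\tilde\mu_1,\rho)$ at the truth.

We first show that $\Gamma(s)$ is analytic on $(0,s^*)$. Expand each expectation as a sum over the values of $(Y_0,L_1)$. Each term integrates a product of outcome likelihoods against a probability measure that does not depend on $s$. For complex $s$ near a point of $(0,s^*)$, event factors have modulus at most some $p'<\rho$, and non-event factors have modulus at most one. The term with $L_1=k$ is thus analytic and $O\{(1+k)^2(p'/\rho)^k\}$, so the series converges locally uniformly.

As $s\to0$, we have $P(L_t\ge k)\le(Cs)^k$. At a trial parameter, marked by primes, put $\xi_t=\tilde a_te^{x_t-x_t'}-\tilde\mu_Z'$. The components of $s^{-1}E\psi$ converge, together with their first derivatives, to

$$E_0\{1(Z=z)\xi_t\}\qquad\text{and}\qquad E_0\{S(\xi_1-\rho'\xi_0)\}.$$

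The first four limits do not involve $\rho'$. The derivative of the fifth with respect to $\rho'$ is $-E\{\operatorname{cov}(S,\tilde a_0\mid Z)\}\ne0$.

In the remaining $4\times4$ block, subtract the row for $t=0$ from the row for $t=1$ in each arm. The block is nonsingular exactly when the two vectors

$$\big(E_0(\tilde a_1D_1-\tilde a_0D_0\mid Z=z),\ \tilde\mu_z\big),\qquad z=0,1,$$

are linearly independent, which was assumed.

Hence $\det\Gamma(s)$ is analytic and not identically zero, so its zeros are isolated. A nonsingular Jacobian gives Assumption 3 locally. ∎

## C Impossibility results

### C.1 A perturbation lemma

Fix a diffuse structure $P$ with $\rho<1$, for any link of Section 3.2. For a history $h$ preceding visit $t$, put $\pi_{hd}=P(D_t=d\mid h)$, and ignore pairs with $\pi_{hd}=0$. Write $\lambda(f)=\int f\,d\lambda$, and use the following notation.

- $\lambda_{hd}$ is the law of $a_t$ given $(h,D_t=d)$, and $\lambda_h=\sum_d\pi_{hd}\lambda_{hd}$.
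- $p_{hd}(a)$ is the risk as a function of $a_t=a$, and $q_{hd}=\lambda_{hd}(p_{hd})$.
- $\kappa_{hdy}$ is the law of $a_t$ given the extended history $hdy$. It is obtained from $\lambda_{hd}$ and $p_{hd}$ by Bayes' rule.

Risks are bounded away from zero and one. Let $p'_{hd}$ be the risk function with effect $\beta'$. Given signed measures $\nu_{hd}$ of total mass zero, put $\lambda'_{hd}=\lambda_{hd}+\nu_{hd}$. Define $\lambda'_h$ and $\kappa'_{hdy}$ from $\pi_{hd}$, $\lambda'_{hd}$ and $p'_{hd}$ in the same way as above.

**Lemma 1.** *There is $\varepsilon>0$ with the following property. Let $\mathcal H$ be a set of histories that contains those with $t=0$ and is closed under taking initial segments. Suppose that $|\beta'-\beta|\le\varepsilon$ and that, for each $h\in\mathcal H$:*

*(i) each $\nu_{hd}$ has a density on $I$ bounded in absolute value by $\varepsilon$;*

*(ii) $\lambda'_{hd}(p'_{hd})=q_{hd}$;*

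*(iii) $\lambda'_h(a)=\mu$ if $t=0$, and $\lambda'_h(a)=\mu+\rho\{\kappa'_h(a)-\mu\}$ if $t\ge1$.*

*Then there is a structure $P'$ with effect $\beta'$, the same $m,\rho,\mu$ and $a_t\in I$, under which $(D_t,Y_t)$ has the same law given $h$ as under $P$, for every $h\in\mathcal H$.*

*Proof.* We use the theorem of Strassen (1965). Suppose that compactly supported probability measures $\omega,\lambda$ on $\mathbb R$ have equal means and satisfy $\omega\{(a-v)_+\}\le\lambda\{(a-v)_+\}$ for all $v$. Then there is a Markov kernel carrying $\omega$ to $\lambda$ whose mean at $u$ equals $u$, for $\omega$-almost every $u$.

Since $P$ is diffuse, $0\le\lambda'_{hd}\le2\lambda_{hd}$ for small $\varepsilon$. Also $\mu_0$ and $\mu_1$ are interior points of $I$. As $\rho<1$, some compact interval $J$ in the interior of $I$ contains $\mu_z+\rho(I-\mu_z)$ for both $z$.

For $t\ge1$, let $\omega_h$ and $\omega'_h$ be the images of $\kappa_h$ and $\kappa'_h$ under $a\mapsto\mu+\rho(a-\mu)$. Both are supported in $J$. For $v\in J$, equation (3) and diffuseness give

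$$(\lambda_h-\omega_h)\{(a-v)_+\}=E\Big[\min\big\{E((a_t-v)_+\mid\mathcal F_{t-1}),\,E((v-a_t)_+\mid\mathcal F_{t-1})\big\}\Bigm|h\Big]\ge c.$$

The measures $\lambda'_h$ and $\omega'_h$ differ from $\lambda_h$ and $\omega_h$ by at most $C\varepsilon$ in total variation. This error does not accumulate over time, because each measure involves the perturbations at a single visit.

For small $\varepsilon$ it follows that $\omega'_h\{(a-v)_+\}\le\lambda'_h\{(a-v)_+\}$ for $v\in J$. For $v\notin J$, the function $(a-v)_+$ is affine on $J$, and the same inequality follows from (iii) and Jensen's inequality. Strassen's theorem therefore applies to $(\omega'_h,\lambda'_h)$.

Construct $P'$ recursively, keeping the law of $Z$. At $h\in\mathcal H$:

1. If $t=0$, draw $a_0$ from $\lambda'_h$. Otherwise, draw $a_t$ from Strassen's kernel at $\mu+\rho(a_{t-1}-\mu)$.
2. Set $D_t=d$ with probability $\pi_{hd}(d\lambda'_{hd}/d\lambda'_h)(a_t)$.
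3. Draw the potential outcomes from the outcome model with effect $\beta'$.

By induction, $a_{t-1}$ has law $\kappa'_h$ given $h$, and $(D_t,a_t)$ has law $\pi_{hd}\lambda'_{hd}$. Condition (ii) gives the required observed probabilities, and the kernel gives (3).

At $h\notin\mathcal H$, replace steps 1 and 2 by a draw of $(a_t,D_t)$ from its $P$-law given $(h,a_{t-1})$. On leaving $\mathcal H$ we have $\kappa'_h\le C\kappa_h$, and absolute continuity is preserved afterwards. This draw is therefore well defined and satisfies (3) almost surely. ∎

### C.2 Proof of Theorem 3

*Step 1: a weight function.* There is a function $w$ of the history, bounded above and away from zero, such that

$$\sum_d\pi_{hd}q_{hd}\,w(hd1)\ge r\,w(h).\tag{10}$$

If $P(Y_t=1\mid h)\ge r$ for all $h$, take $w=1$. Under (8), take $w(h)=\limsup_kr^{-k}P(L_t\ge k\mid h)$. Then (10) follows from

$$P(L_t\ge k+1\mid h)=\sum_d\pi_{hd}q_{hd}P(L_{t+1}\ge k\mid hd1).$$

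*Step 2: propagation of the perturbation.* Let $x$ and $x'$ be the indices at $(h,d)$ under $\beta$ and $\beta'$. Put $\delta=|\beta'-\beta|\le1$ and $e_{hd}=e^{-x'}-e^{-x}$, so that $|e_{hd}|\le C\delta$.

The logistic identity $a\{1-p_{hd}(a)\}=e^{-x}p_{hd}(a)$ gives

$$\kappa_{hd0}(a)=\frac{e^{-x}q_{hd}}{1-q_{hd}},\qquad\kappa_{hd1}(a)=\frac{\lambda_{hd}(a)}{q_{hd}}-e^{-x}.$$

Under condition (ii) of Lemma 1, the primed measures satisfy the same formulas with the same $q_{hd}$. Write $\Delta_{hd}=\nu_{hd}(a)$. Condition (iii) then reads $\sum_d\pi_{hd}\Delta_{hd}=\Delta_h$, where $\Delta_h=0$ at $t=0$ and

$$\Delta_{hd0}=\frac{\rho\,e_{hd}\,q_{hd}}{1-q_{hd}},\qquad\Delta_{hd1}=\rho\Big(\frac{\Delta_{hd}}{q_{hd}}-e_{hd}\Big).$$

We satisfy it by choosing

$$\Delta_{hd}=\Delta_h\,\frac{q_{hd}\,w(hd1)}{\sum_{d'}\pi_{hd'}q_{hd'}\,w(hd'1)}.$$

By (10), $|\Delta_{hd}|\le C|\Delta_h|$, and $u_h=|\Delta_h|/w(h)$ obeys

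$$u_{hd0}\le C\delta,\qquad u_{hd1}\le(\rho/r)u_h+C\delta.$$

Thus a non-event resets the perturbation, and an event multiplies it by at most $\rho/r$, up to an error $C\delta$.

The function $p'_{hd}$ is strictly concave, so $1,a,p'_{hd}$ are linearly independent on $I$. The index takes at most four values, so their Gram matrices in $L^2(I)$ are uniformly invertible. We can therefore choose $\nu_{hd}$ with density in their span such that

$$\nu_{hd}(1)=0,\qquad\nu_{hd}(a)=\Delta_{hd},\qquad\nu_{hd}(p'_{hd})=\lambda_{hd}(p_{hd}-p'_{hd}).$$

Conditions (ii) and (iii) now hold. If $h$ ends in exactly $j$ consecutive events, the density of $\nu_{hd}$ is bounded by

$$C\delta\sum_{i=0}^j(\rho/r)^i.\tag{11}$$

*Step 3: part (a).* If $r>\rho$, then (11) is at most $C\delta$ for every $j$. For small $\delta$, Lemma 1 applies with $\mathcal H$ equal to the set of all histories.

*Step 4: part (b) when $r\ge\rho^2$.* Let $\mathcal H$ consist of the histories that do not contain $k$ consecutive events, where $k\ge1$. By (11), Lemma 1 applies whenever $\delta\le c(r/\rho)^k=cr^{k\gamma}$.

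The two laws of the study data agree on the event that no subject is observed to have $k$ consecutive events. Given the study's past, the probability under $P$ that the next visit starts such a run is at most $Cr^k$, by (8) and the independence of subjects. Summing over visits bounds the total variation distance by $CNr^k$.

Take the least $k\ge1$ for which $CNr^k\le1/2$. Then $r^k\ge c/N$, so $\beta'=\beta-cN^{-\gamma}$ is allowed.

*Step 5: part (b) when $r<\rho^2$.* Keep every conditional law of $P$ except that of the outcome, and set $\beta'=\beta-N^{-1/2}$. Each visit contributes at most $\delta^2/8$ to the Kullback–Leibler divergence, even if the confounders are observed. The total is at most $1/8$, so the total variation distance is at most $1/4$ by Pinsker's inequality.

In both Steps 4 and 5, the error probabilities of any test between $P$ and $P'$ sum to at least $1/2$. Applying this to the test that selects the effect nearer to the estimate proves the bound.

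*Step 6: the conditions of Theorem 2.* Since $\beta'<\beta$, we have $p'_{hd}\le p_{hd}$. In Step 4, $P'$ agrees with $P$ on observed paths until they leave $\mathcal H$. At that point $\kappa'_h\le C\kappa_h$, and afterwards only the outcome probabilities differ. In Step 5, only the outcome probabilities differ from the start. In both cases,

$$P'(L_1\ge j)\le C\,P(L_1\ge j)\le Cr^j\qquad\text{for all }j.$$

As $N\to\infty$, the law of the data used by $\psi$ converges in total variation to its law under $P$. With the tail bound, this gives $E_{P'}\psi\to E_P\psi$ in $C^1(\Theta)$. Assumption 3 follows for $P'$, near $\theta$ by the invertibility of $\Gamma$ and elsewhere by uniform convergence. ∎

### C.3 Proof of Theorem 4

Put $f_x(a)=F\{x+\varphi^{-1}(a)\}$. Let $\mathcal E$ be the set of $x$ for which $1,a,f_x,af_x$ are linearly dependent. Equivalently, $f_x$ is linear-fractional. By analyticity, dependence on one nondegenerate interval implies dependence on the whole range of $\varphi$.

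If $x,x'\in\mathcal E$, then $F(u+x'-x)=M\{F(u)\}$ for a linear-fractional increasing bijection $M$ of $(0,1)$. Such a map multiplies the odds by a constant. Hence $x'-x$ is a period of $g'$, where $g=\operatorname{logit}F$.

A nonconstant continuous function has only countably many periods. So if $\mathcal E$ is uncountable, $g$ is affine. In that case $\varphi(u)$ is linear-fractional in $F(x+u)$ for $x\in\mathcal E$, and (i) holds. For the probit and complementary log-log links, $g'$ is unbounded and has no nonzero period, so $\mathcal E$ has at most one point.

Now suppose that $\beta,\beta+m\notin\mathcal E$. Set $\nu_{h0}=0$, since the unexposed risk does not depend on $\beta$. For $\beta'$ near $\beta$, the Gram matrices of $1,a,p'_{h1},ap'_{h1}$ in $L^2(I)$ are uniformly invertible. We can therefore choose $\nu_{h1}$, with density bounded by $C|\beta'-\beta|$, such that

$$\nu_{h1}(1)=\nu_{h1}(a)=0,\qquad\lambda'_{h1}(p'_{h1})=\lambda_{h1}(p_{h1}),\qquad\lambda'_{h1}(ap'_{h1})=\lambda_{h1}(ap_{h1}).$$

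The event probabilities are unchanged, and so are the means of all $\lambda_h$ and $\kappa_h$. Lemma 1 applies to the set of all histories. This proves (ii) whenever $\mathcal E$ is countable. ∎

### C.4 Structures with a given episode rate

Suppose that, within an arm, $(a_t,D_t,Y_t)$ is a time-homogeneous Markov chain whose transition density, with respect to some probability measure, is bounded above and away from zero. Let $g_k^+$ and $g_k^-$ be the supremum and infimum, over the current state, of the probability that the next $k$ outcomes are events.

The sequence $g_k^+$ is submultiplicative, $g_k^-$ is supermultiplicative, and $g_k^+\le Cg_k^-$. By Fekete's lemma, their $k$th roots have a common limit $r$, and $g_k^-\le r^k\le g_k^+$. This gives (8) in that arm.

For an example with any $\rho\in(0,1)$, take $\beta=m=0$, $D_0=0$ and $D_t=Z$ for $t\ge1$. Let $a_0$ be uniform on $I=[s,2s]$ and independent of $Z$. Draw $a_t$ from the exponential tilt of the uniform law on $I$ that has the mean in (3). These means lie in a compact subset of the interior of $I$, so the densities are bounded above and away from zero.

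The structure is diffuse, and its two arms have the same rate $r(s)$. Changing $s$ by a given factor changes every risk, and hence $r(s)$, by at most that factor. Thus $r(s)$ is continuous. It lies between $s/(1+s)$ and $2s/(1+2s)$, so it takes every value in $(0,1)$. When $r(s)<\rho$, formula (7) applies, and Assumption 3 holds with known $\rho$.

## D Proof of Theorem 5

By Section A.1, identity (5) holds with a subject-specific $\mu$. Together with (3), it gives $E(R_t-\mu Q_t\mid\mathcal G_t)=0$.

Each $t_j$ is determined before visit $t_j$. Put $\mathcal K_j=\mathcal G_{t_j}$, and abbreviate $R_{t_j},Q_{t_j}$ to $R_{(j)},Q_{(j)}$. These variables are $\mathcal K_{j+1}$-measurable and satisfy

$$E(R_{(j)}-\mu Q_{(j)}\mid\mathcal K_j)=0,\qquad E(Q_{(j)}\mid\mathcal K_j)\ge c_*:=(1-\bar p)(1-\rho).$$

Moreover, $Q_{(j)}\ge0$ and $|R_{(j)}|+Q_{(j)}\le C\rho^{-L}$, where $L=L_{t_j+1}$ satisfies $P(L\ge k\mid\mathcal K_j)\le\bar p^k$. Since $\bar p<\rho$, these variables are conditionally uniformly integrable.

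For $Q\ge0$ we have $|1-\eta Q|\le1-\eta Q+2\eta Q1(Q>1/\eta)$. For small $\eta$, it follows that

$$E(|1-\eta Q_{(j)}|\mid\mathcal K_j)\le1-c_*\eta/2.$$

Put $\Pi_j=\prod_{1\le i<j}(1-\eta Q_{(i)})$. Then $E(|\Pi_j|\mid\mathcal K_1)$ decays geometrically. The series for $\hat\mu$ converges absolutely in $L^1$, and $E(|\hat\mu|\mid\mathcal K_1)\le C$. Telescoping gives

$$\sum_{j=1}^k\eta R_{(j)}\Pi_j-\mu=\sum_{j=1}^k\eta(R_{(j)}-\mu Q_{(j)})\Pi_j-\mu\Pi_{k+1}.$$

Taking conditional means and letting $k\to\infty$ yields $E(\hat\mu\mid\mathcal K_1)=\mu$.

The variables $A_0,A_1,B_0,B_1$ are integrable and $\mathcal K_1$-measurable. By (5), the mean of the residual given $(X,Z)$ is therefore

$$E(a_1-a_0\mid X,Z)=(\rho-1)E(a_0-\mu\mid X,Z)=0.$$

If $\bar p<\rho^2$, the conditional second moments of $R_{(j)}$ and $Q_{(j)}$ are bounded. For small $\eta$, we then have $E\{(1-\eta Q_{(j)})^2\mid\mathcal K_j\}\le1-c_*\eta$. The $j$th term of $\hat\mu$ has conditional $L^2$ norm at most $C(1-c_*\eta)^{(j-1)/2}$. Hence $E(\hat\mu^2\mid\mathcal K_1)\le C$, and the residual has finite variance.

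Finally, multiplying the $j$th term by $\zeta^{1-j}1(K\ge j)$ preserves its conditional mean and $L^1$ norm. It multiplies the $L^2$ norm by $\zeta^{-(j-1)/2}$. These norms remain summable when $\zeta>1-c_*\eta$. ∎
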